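# Ordinary and Complementary Labels Together: The Minimax Rate for Every Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary labels are expensive, and a complementary label, which names one wrong class out of $K$, is a cheap substitute. When both kinds are available, the usual practice is to average two unbiased risk estimators and to count $K-1$ complementary labels as one ordinary label. We ask whether the two samples can be worth more than their sum. To answer this, we determine the minimax estimation error for every model and every pair of sample sizes, up to universal constants. The optimal method uses ordinary labels to shortlist classes and complementary labels to choose within the shortlist. For the linear-in-input model, the number of ordinary labels needed then falls *exponentially* in the number of complementary labels, down to a floor. Finally, we show that the convex combination of the two risks can need polynomially more ordinary labels than the optimum, however its weight is tuned.

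## 1 Introduction

Choosing the correct class from a long list is laborious, while naming one incorrect class is easy. Ishida, Niu, Hu and Sugiyama [1] showed that such *complementary labels* give an unbiased estimator of the classification risk. They also considered data with both kinds of labels and proposed a convex combination of the two risk estimators. Their experiments mix the labels in the ratio $1:(K-1)$, on the grounds that one ordinary label amounts to $K-1$ complementary ones.

In this paper, we ask whether the two kinds of labels really are substitutes. One row of Table 3 in [1] invites the question. With 25 classes, the two samples separately give accuracies of 11.9% and 6.5%, and together they give 31.0%. Can one kind of label make the other more valuable, even for an optimal learner?

Later work retains the convex combination [2] or the conversion factor $K-1$ [3], or treats label sets of intermediate size [4, 5]. General bounds for mixed corrupted samples weight each source by a constant [6]. With ordinary labels alone, the optimal multi-class rate is known up to logarithmic factors [7, 8, 9]. Yes/no questions chosen by the learner have been studied in the noise-free case [10, 11]. To our knowledge, the joint dependence on the two sample sizes has not been determined.

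Our contribution is to show that, with $m$ ordinary and $n$ complementary labels, the minimax estimation error of any model has the order

$$
\Psi(m,n)=\min\left\{1,\ \min_{L\in\{1,2,\ldots,\infty\}}\left(\frac{d_L}{m}+\sqrt{\frac{V/L}{m}}+\sqrt{\frac{KD_L}{n}}\right)\right\}. \tag{1}
$$

Here $V$ is the Natarajan dimension, $d_L$ is the list DS dimension, and $D_L$ is the exponential dimension restricted to $L$ classes per pattern. We read $0/0$ and $V/\infty$ as zero. The choice $L=1$ uses only ordinary labels, and $L=\infty$ uses only complementary labels.

We further show that intermediate values of $L$ beat both extremes by an unbounded factor, already for the linear-in-input model used in [1]. Finally, we prove that the convex combination can miss this gain entirely.

## 2 Review of complementary classification and model complexity

Let $K\ge3$, and let $p$ be an arbitrary distribution on $\mathcal X\times[K]$. We take $\mathcal X$ countable to avoid measurability questions. The risk of a classifier is $R(f)=\Pr(f(x)\ne y)$.

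The learner receives $m$ ordinary examples $(x,y)\sim p$ and $n$ complementary examples, all independent. A complementary example $(x,\bar y)$ is obtained by drawing $(x,y)\sim p$ and then drawing $\bar y$ uniformly from $[K]\setminus\{y\}$. For the zero-one loss, the combined estimator of [1] is

$$
\widehat R_\alpha(f)=\frac{\alpha}{m}\sum_{(x,y)}\mathbf 1[f(x)\ne y]+\frac{(1-\alpha)(K-1)}{n}\sum_{(x,\bar y)}\mathbf 1[f(x)=\bar y],\qquad \alpha\in[0,1]. \tag{2}
$$

For a model $\mathcal H\subseteq[K]^{\mathcal X}$, define

$$
\mathcal E(m,n)=\inf_{\widehat f}\ \sup_p\ \Big(\mathbb E R(\widehat f)-\inf_{h\in\mathcal H}R(h)\Big).
$$

The learner may be randomized, and its output need not belong to $\mathcal H$.

A *shortlist of width $L$* assigns to each pattern $x$ a set $\Lambda(x)$ of at most $L$ classes. A *labeling* of $x_1,\ldots,x_t$ is a vector $(h(x_1),\ldots,h(x_t))$ with $h\in\mathcal H$. It is *on* $\Lambda$ if $h(x_i)\in\Lambda(x_i)$ for all $i$. We use two families of dimensions.

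- The list DS dimension $d_L$ [13, 14] is the largest $t$ for which some $t$ patterns have a nonempty set of labelings with the following property: for every member and every coordinate, at least $L$ other members differ from it in that coordinate only.
- $D_L$ is the largest $t$ for which some $t$ patterns, with repetitions allowed, have at least $2^t$ labelings on one shortlist of width $L$.

Thus $D_1=0$, $D_2=V$ is the Natarajan dimension [15], and $D_K$ is the exponential dimension of [12]. For $L\ge K$ we have $d_L=0$ and $D_L=D_K$. We assume $1\le V<\infty$.

Throughout, $\log$ has base two. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 3 Classification from ordinary and complementary labels

In this section, we construct a learner that attains (1). Its first stage follows the label-space reduction of [12, 7], repeated over scales to avoid logarithmic losses (the proof is given in Appendix A).

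**Lemma 1.** *For any $L$ and $J$, from at most $Cd_L2^J$ ordinary examples one can construct shortlists $\Lambda_0\equiv\emptyset,\Lambda_1,\ldots,\Lambda_J$ such that $\Lambda_j$ has width $6^{j+6}L$ and, for every $p$ and $h\in\mathcal H$,*

$$
\mathbb E\ p\{(x,y):y=h(x),\ y\notin\Lambda_j(x)\}\le2^{-j}.
$$

Where $h(x)$ is off the shortlist, we must still predict something. The complementary estimator is noisy on these predictions even when they are always wrong, so they must be filled in without increasing the complexity of the model.

This is a disambiguation problem for partial concepts [16]. Approximate disambiguations were introduced in [17], and the optimal rate for binary partial concepts with ordinary labels was obtained in [18]. Here we need to control the fluctuations of the filled-in predictions themselves.

Fix patterns $x_1,\ldots,x_N$. A *soft labeling* is an $N\times K$ matrix $g$ whose rows are probability vectors. Let $u$ be the uniform soft labeling, and put $\|\Delta\|^2=N^{-1}\sum_{i,y}\Delta(i,y)^2$. Then we have the following lemma (the proof is given in Appendix B).

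**Lemma 2.** *Let $\Lambda$ have width $M$, let $D=\max(D_M,1)$, and let $r\ge1$. There are a finite set $\mathcal G$ of soft labelings, positive weights $w$ on $\mathcal G$, and probability distributions $\rho_h\le w$ for $h\in\mathcal H$, with means $\bar g_h$, such that:*

*(a) $\ln w(\mathcal G)\le CDr^{1/5}$.*

*(b) For every $h$, $\ \sum_{i:\,h(x_i)\in\Lambda(x_i)}\big(1-\bar g_h(i,h(x_i))\big)\le4N/r$.*

*(c) Suppose that a random linear functional $X$ satisfies $\ln\mathbb E e^{tX(g-g')}\le t^2\kappa\|g-g'\|^2$ for all soft labelings $g,g'$ and all $0<t\le1/\kappa$. Then*

$$
\mathbb E\max_hX(\bar g_h-u)\le C\big(\sqrt{\kappa D}+\kappa Dr^{1/5}\big).
$$

*If $\Lambda\equiv\emptyset$, then $\mathcal G=\{u\}$.*

We now describe the learner. Fix $\varepsilon=2^{-J}$ with $J\ge6$, and suppose that $L$ satisfies

$$
m\ge C_0\Big(\frac{d_L}{\varepsilon}+\frac{V}{L\varepsilon^2}\Big),\qquad n\ge C_0\frac{KD_L}{\varepsilon^2}, \tag{3}
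$$

where $C_0$ is a sufficiently large constant. Put $j_0=\min\{J,\lceil4\log L\rceil\}$. Let $m'=\lfloor m/8\rfloor$ if $j_0<J$, and $m'=0$ otherwise. Let $n'=\lfloor n/4\rfloor$ if $j_0>0$, and $n'=0$ otherwise.

1. Construct the shortlists of Lemma 1 from at most half of the ordinary sample.
2. Form a pool of $N=2(m'+n')$ unused examples. Each comes independently from the ordinary sample with probability $m'/(m'+n')$, and otherwise from the complementary sample. If a sample runs out, predict arbitrarily.
3. Hide each label independently with probability $1/2$. Replace the example at a uniformly random index $i_*$ by the test pattern, whose label is hidden. Let $I_{\rm o},I_{\rm c},I_{\rm u}$ be the indices with an ordinary label, a complementary label, and no visible label.
4. For $j_0\le j\le J$, apply Lemma 2 to the pooled patterns with $\Lambda_j$ and $r=2^j$. This gives $\rho_h^j$ and $\bar g_h^j$.
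5. Choose $\widehat h\in\mathcal H$ and $\widehat k\in\{j_0,\ldots,J\}$ to maximize the score (4) below. Draw the prediction from row $i_*$ of $\bar g_{\widehat h}^{\widehat k}$.

Fixing all internal randomness in advance makes this rule a classifier $\widehat f$.

To define the score, draw $g^j\sim\rho_h^j$ independently. Put $\delta_i^j=g^j(i,y_i)-g^{j-1}(i,y_i)$ and $t_j=\varepsilon2^{j/2}$. With empty sums omitted, let

$$
\widehat A(h,k)=\frac1K-\frac{K-1}{n'}\sum_{i\in I_{\rm c}}\Big(\bar g_h^{j_0}(i,\bar y_i)-\frac1K\Big)
+\sum_{j=j_0+1}^{k}\frac1{m'}\sum_{i\in I_{\rm o}}\mathbb E_g\big[\delta_i^j-t_j|\delta_i^j|\big]. \tag{4}
$$

In (2), the two samples estimate the same quantity. In (4), the complementary sample estimates the accuracy of a coarse classifier, and the ordinary sample estimates only small corrections to it. The penalties are offsets in the sense of [21].

## 4 Estimation error bounds

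In this section, we prove that this learner is optimal. To begin with, we show that a polynomial increase in the width of a shortlist costs only a constant factor (the proof is given in Appendix C).

**Lemma 3.** *For every integer $L\ge2$, we have $V\le D_L\le CV\log L$ and $D_{L^2}\le CD_L$.*

Next we bound the error from both sides (the proofs are given in Appendices D and E).

**Lemma 4.** *Under (3), the learner of Section 3 satisfies $\mathbb ER(\widehat f)\le\inf_{h\in\mathcal H}R(h)+C\varepsilon$ for every $p$.*

**Lemma 5.** *For all $m,n\ge0$, we have $\mathcal E(m,n)\ge\Psi(m,n)/600$.*

Together, these give the main result.

**Theorem 6.** *For every $K\ge3$, every model with $1\le V<\infty$, and all $m,n\ge0$,*

$$
\mathcal E(m,n)\asymp\Psi(m,n).
$$

*Proof.* The lower bound is Lemma 5. The upper bound is trivial if $\Psi\ge1/(256C_0)$. Otherwise, take a minimizing $L$ in (1) and a power of two $\varepsilon\in[2C_0\Psi,4C_0\Psi]$. Then $\varepsilon\le1/64$. Each of the three terms in (1) is at most $\Psi$, so (3) holds and Lemma 4 applies. ∎

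By Lemma 3, $D_K\le CD_L\log K$ for all $L\ge2$. Using both samples therefore improves on the better single sample by a factor of at most $C\sqrt{\log K}$ in the error. This is why the question requires bounds without logarithmic slack. The saving in ordinary labels can be much larger, as we show next.

## 5 Comparison with the convex combination

Consider the linear-in-input model $h(x)=\arg\max_k(w_k^\top x+b_k)$ on $\mathbb Q^d$, where $d\ge2$ and ties go to the smallest class. Theorem 6 gives the following rate (the proof is given in Appendix F).

**Corollary 7.** *For this model, with $W=dK$ and $m,n\ge1$,*

$$
\mathcal E(m,n)\asymp\min\left\{1,\ \sqrt{\frac Wm},\ \sqrt{\frac{KW\log K}{n}},\ \frac Wm+\sqrt{\frac{KW}{n}\log\Big(2+\frac{n}{Km}\Big)}\right\}.
$$

Fix a small target error $\varepsilon$, and put $m^*=W/\varepsilon^2$. Ordinary labels alone need order $m^*$ examples, and complementary labels alone need order $Km^*\log K$. Now suppose that $n=sKm^*$ with $C\le s\le c\log K$. Solving for $m$ shows that the least sufficient number of ordinary labels satisfies

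$$
c\,m^*\big(\varepsilon+2^{-Cs}\big)\ \le\ m\ \le\ C\,m^*\big(\varepsilon+2^{-cs}\big).
$$

The trade-off is thus exponential until $m$ reaches the order $W/\varepsilon$. For example, let $s=\sqrt{\log K}$, with $K\to\infty$ and $\varepsilon\to0$. Then the two samples suffice together, although each is a vanishing fraction of what would be needed on its own.

The estimator (2) can fail to achieve such a saving (the proof is given in Appendix G).

**Theorem 8.** *Let $\mathcal H$ consist of all classifiers on two patterns. There is a constant $c>0$ with the following property. Suppose that*

$$
1/K\le\varepsilon\le c,\qquad1\le m\le c/\varepsilon^2,\qquad K/\varepsilon^2\le n\le cK\log K/\varepsilon^2.
$$

*Then there is a distribution on which any minimizer of (2) has expected estimation error at least $c\varepsilon$, even if $\alpha$ is chosen from the data.*

Take $\varepsilon=1/K$ and $n=\lfloor cK^3\log K\rfloor$, with $K$ large. To reach error $c\varepsilon/2$, the convex combination needs more than $cK^2$ ordinary labels. For this model, $V=2$, $d_L\le2$ and $D_L\le2\log L$. Theorem 6 with $L=\lceil K^{c'}\rceil$, for a small constant $c'>0$, shows that $O(K^{2-c'})$ ordinary labels suffice.

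## 6 Conclusions

We determined the minimax estimation error of learning from ordinary and complementary labels together, for every model and up to universal constants. The two kinds of labels have no fixed exchange rate, because ordinary labels reduce the complexity that complementary labels must resolve.

Our results are statistical. The constants are large, the learner is not computationally efficient, and we do not claim to explain the particular experiment in [1]. It would be useful to find a practical version of (4) based on surrogate losses.

## A Proof of Lemma 1

If $d_L=0$, each pattern receives at most $L$ different labels from $\mathcal H$. We take these as $\Lambda_j(x)$ for $j\ge1$.

Suppose that $d_L\ge1$. We use the following theorem of [8]. There is a randomized learner that takes $C(d_L+\ln(1/\delta))/\eta$ examples from any distribution labeled by a member of $\mathcal H$ and, with probability at least $1-\delta$, returns a shortlist of width $L$ with miss probability at most $\eta$. Taking $\eta=\delta=1/16$, we see that $k\le Cd_L$ examples give expected miss probability at most $1/8$. On inconsistent input, let this learner return the empty shortlist.

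We identify shortlists with subsets of $\mathcal X\times[K]$ and construct $\Lambda_{j+1}$ from $\Lambda_j$ in two steps. Put $s=64k2^j$.

**Candidates.** Draw $s$ fresh examples and run the learner on every subsequence of length $k$. This gives a family $\mathcal F$ with $\ln|\mathcal F|\le k\ln(es/k)\le k(j+6)$.

Fix $h$. Let $G=\{(x,h(x)):x\in\mathcal X\}\setminus\Lambda_j$ and $q_j=p(G)$. If $q_j\ge2^{-j-3}$, the expected number of examples in $G$ is at least $8k$. By Chernoff's bound there are at least $k$ with probability at least $7/8$. On this event, the first $k$ of them are independent draws from $p(\cdot\mid G)$; let $F^*$ be the resulting shortlist. In all other cases, let $F^*\in\mathcal F$ be arbitrary. Then

$$
\mathbb E\,p(G\setminus F^*)\le\tfrac14\mathbb Eq_j+2^{-j-3}.
$$

**Merging.** Put $\beta=e^{j+6}$ and $\theta=2^{-j-6}/\beta$. Give each member of $\mathcal F$ weight one, and process $s$ further examples. At time $t$, let $M_t$ consist of the pairs contained in at least a $\theta$ fraction of $\mathcal F$ by weight. It has width at most $L/\theta$. If $(x_t,y_t)\notin M_t$, multiply by $\beta$ the weight of every member containing this pair.

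Each step multiplies the total weight by at most $1+\beta\theta$. Hence the number $U$ of steps with $(x_t,y_t)\in F^*\setminus M_t$ satisfies $\beta^U\le|\mathcal F|e^{s\beta\theta}\le e^{k(j+7)}$. This gives $U\le2k$.

Let $M$ consist of the pairs lying in at least half of the $M_t$. Its width is at most $2L/\theta\le2\cdot6^{j+6}L$. Since $(x_t,y_t)$ is independent of $(F^*,M_t)$,

$$
\mathbb E\,p(F^*\setminus M)\le\frac2s\sum_t\mathbb E\,p(F^*\setminus M_t)=\frac{2\,\mathbb EU}{s}\le2^{-j-4}.
$$

Set $\Lambda_{j+1}=\Lambda_j\cup M$. By induction, it has the required width and $\mathbb Eq_{j+1}\le2^{-j-2}+2^{-j-3}+2^{-j-4}\le2^{-j-1}$. The construction uses at most $128k2^J$ examples in total. ∎

## B Proof of Lemma 2

We combine two potentials. The first counts shattered sequences, as in [16, 19]. The second is a partition function, inspired by the container algorithm of [20].

A *pair* is $v=(i,y)$ with $y\in\Lambda(x_i)$. A set or sequence of pairs is *feasible* if a single $h\in\mathcal H$ agrees with all of them. We write $S+v$ for $S\cup\{v\}$.

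Any $b>D$ patterns have fewer than $2^b$ labelings on $\Lambda$. Repeating a pattern shows that any $1\le b\le D$ patterns have fewer than $2^{D+1}$. Therefore

$$
\text{at most }N^b2^{b+D}\text{ sequences of }b\text{ pairs are feasible.} \tag{5}
$$

**The first potential.** We define sets $\mathcal T(S)$ of index sequences recursively. If $S$ is infeasible, $\mathcal T(S)$ is empty. Otherwise it contains the empty sequence, and it contains $(i,T)$ whenever

$$
T\in\mathcal T(S+(i,y))\cap\mathcal T(S+(i,y'))\quad\text{for some distinct }y,y'\in\Lambda(x_i).
$$

By induction on length, $\mathcal T(S)$ shrinks as $S$ grows. A member of length $b$ yields $2^b$ labelings on $\Lambda$, so $b\le D$. For $r\ge2$, put

$$
\Phi_r(S)=\sum_{T\in\mathcal T(S)}(r/N)^{|T|}.
$$

For feasible $S$, we have $1\le\Phi_r(S)\le2r^D$.

Call $i$ *ambiguous* for $(S,r)$ if two labels $y$ satisfy $\Phi_r(S+(i,y))>\frac23\Phi_r(S)$. The two corresponding subsets of $\mathcal T(S)$ then overlap in weight at least $\Phi_r(S)/3$. Thus the members of $\mathcal T(S)$ that begin with $i$ have weight at least $r\Phi_r(S)/(3N)$. It follows that at most $3N/r$ indices are ambiguous.

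**Construction.** Let $r_*$ be a large constant. We may assume $r\ge r_*$, since increasing $r$ to $r_*$ changes only the constants. Choose $r_0\in[r_*,r_*^4)$ and $r_k=r_{k-1}^4$ so that $r_\ell=r$ for some $\ell\ge0$. Put $\bar g_{-1}(S)=u$. For $k=0,\ldots,\ell$ and feasible $S$, we make the following definitions in order.

- $P_k(S)$ is the set of pairs $v$ satisfying both
$$
\Phi_{r_k}(S+v)>\tfrac23\Phi_{r_k}(S),\qquad Z_{k-1}(S+v)>\big(1-r_{k-1}^{-1/2}\big)Z_{k-1}(S).
$$
The second condition is omitted for $k=0$.
- Row $i$ of $g_k(S)$ is the point mass at $y$ if $(i,y)$ is the unique pair of $P_k(S)$ with index $i$. Otherwise it is row $i$ of $\bar g_{k-1}(S)$.
- $\mathcal A_k$ is the set of feasible sequences $A=(v_1,\ldots,v_b)$, $b\ge0$, such that $v_s\notin P_k(\{v_1,\ldots,v_{s-1}\})$ for every $s$. Put $w_k(A)=(r_k/N)^b$.
- $Z_k(S)$ is the total weight of those $A\in\mathcal A_k$ for which $S\cup A$ is feasible. It is at least one, and we set it to zero on infeasible sets.
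- $\rho_k(\cdot\mid S)$ is the distribution proportional to $w_k$ on these sequences, and $\bar g_k(S)=\mathbb E_{A\sim\rho_k(\cdot\mid S)}\,g_k(A)$.

Note that $\rho_k(\cdot\mid S)\le w_k$. Let $S_h$ be the set of all pairs that agree with $h$. We take $\mathcal G$, $w$ and $\rho_h$ to be the images of $\mathcal A_\ell$, $w_\ell$ and $\rho_\ell(\cdot\mid S_h)$ under $g_\ell$. If there are no pairs, then $\mathcal G=\{u\}$.

**Proof of (a).** Put $B_k=\ln Z_k(\emptyset)$. Each step of a sequence in $\mathcal A_k$ multiplies $\Phi_{r_k}$ by at most $2/3$, or multiplies $Z_{k-1}$ by at most $1-r_{k-1}^{-1/2}$. Neither potential increases or falls below one. So the length is at most

$$
b_k=3\ln(2r_k^D)+r_{k-1}^{1/2}B_{k-1},
$$

where the last term is absent for $k=0$. In particular, $\mathcal A_k$ is finite. By (5), $Z_k(\emptyset)\le2^{D+1}(2r_k)^{b_k}$.

If $B_{k-1}\le Dr_{k-1}^{1/5}$, then $r_{k-1}^{1/2}B_{k-1}\le Dr_k^{7/40}$. For large $r_*$, induction therefore gives

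$$
B_k\le CD\big(\ln r_k+r_k^{7/40}\big)\ln r_k\le Dr_k^{1/5}. \tag{6}
$$

**Proof of (b).** Fix a feasible $S$ and draw $A\sim\rho_k(\cdot\mid S)$. Call $v$ an *extension* if $v\notin P_k(A)$ and $(S\cup A)+v$ is feasible. Appending $v$ to $A$ gives a sequence that is counted in $Z_k(S)$ and has weight $w_k(A)r_k/N$. Different choices of $(A,v)$ give different sequences. Hence the expected number of extensions is at most $N/r_k$.

Call $i$ *bad* if it is ambiguous for $(A,r_k)$ or is the index of an extension. Its probability $\beta_i$ of being bad satisfies

$$
\sum_i\beta_i\le4N/r_k. \tag{7}
$$

If $i$ is not bad and $(S\cup A)+(i,y)$ is feasible, then $g_k(A)(i,y)=1$. Consequently, for every pair $(i,y)$,

$$
1-\bar g_k(S)(i,y)\le1-\frac{Z_k(S+(i,y))}{Z_k(S)}+\beta_i. \tag{8}
$$

Taking $k=\ell$ and $S=S_h$, and summing over $(i,y)\in S_h$, proves (b).

**Proof of (c).** Put $\Delta_k(S)=g_k(S)-\bar g_{k-1}(S)$. We have $\|\Delta_0(S)\|^2\le\sigma_0^2:=1$.

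For $k\ge1$, a nonzero row of $\Delta_k(S)$ corresponds to a pair $(i,y)\in P_k(S)$. By (8) at level $k-1$, its squared Euclidean norm is at most

$$
2\big(1-\bar g_{k-1}(S)(i,y)\big)^2\le2\big(r_{k-1}^{-1/2}+\beta_i\big)^2\le4/r_{k-1}+4\beta_i.
$$

By (7), $\|\Delta_k(S)\|^2\le\sigma_k^2:=20/r_{k-1}$.

Since $\bar g_k(S)$ is an average of $\bar g_{k-1}(A)+\Delta_k(A)$, linearity and induction give

$$
\max_SX(\bar g_\ell(S)-u)\le\sum_{k=0}^{\ell}U_k,\qquad U_k=\max_S\mathbb E_{A\sim\rho_k(\cdot\mid S)}X(\Delta_k(A)).
$$

Jensen's inequality gives $e^{tU_k}\le\sum_Aw_k(A)e^{tX(\Delta_k(A))}$. By (6), $\mathbb EU_k\le Dr_k^{1/5}/t+t\kappa\sigma_k^2$ for $0<t\le1/\kappa$. Optimizing over $t$ yields

$$
\mathbb EU_k\le2\sqrt{\kappa D}\,r_k^{1/10}\sigma_k+2\kappa Dr_k^{1/5}.
$$

For $k\ge1$, we have $r_k^{1/10}\sigma_k=\sqrt{20}\,r_{k-1}^{-1/10}$, and these terms have a bounded sum. Moreover, $r_0<r_*^4$ and $\sum_kr_k^{1/5}\le2r^{1/5}$. This proves (c). ∎

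## C Proof of Lemma 3

Monotonicity gives $V=D_2\le D_L$. By [22], a subset of $[L]^t$ with Natarajan dimension at most $V$ has at most $\sum_{i\le V}\binom tiL^{2i}$ members. With $t=D_L$, we obtain $2^t\le(etL^2/V)^V$, and hence $D_L\le CV\log L$.

**Trees.** The following counting argument is a multi-class form of order shattering [23]. A *tree of type $(a_1,\ldots,a_t)$* is a nonempty subset of $[K]^t$ in which every occurring prefix of length $i-1$ has exactly $a_i$ next symbols. Its *weight* is $B=\sum_i\log a_i$, so it has $2^B$ members.

Every nonempty $F\subseteq[K]^t$ contains trees of at least $|F|$ different types. Indeed, let $F_a$ be the set of prefixes of length $t-1$ with at least $a$ continuations. Then $|F|=\sum_a|F_a|$, and every tree in $F_a$ extends to a tree in $F$ with $a_t=a$. The claim follows by induction on $t$.

If $B$ is the largest weight of a tree in $F$, we conclude that

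$$
|F|\le4^B\sum_{a_1,\ldots,a_t\ge1}\prod_ia_i^{-2}=4^B(\pi^2/6)^t\le2^{2B+0.72t}.
$$

Deleting the coordinates with $a_i=1$ leaves a tree of the same weight on at most $B$ coordinates. In a tree of labelings, the remaining patterns are distinct. We obtain two facts.

- **(T1)** For $L\ge2$, there is a tree of labelings on a shortlist of width $L$, with distinct patterns, all $a_i\ge2$, and weight $B\ge0.14D_L$.
- **(T2)** Any $t$ patterns have at most $2^{2D_L+2+0.72t}$ labelings on a shortlist of width $L$.

For (T2), pad the reduced tree to $\lfloor B\rfloor$ patterns by repetition, which shows that $B<D_L+1$.

We also use the following bound on the binary entropy, which is Gibbs' inequality:

$$
H_2(q)\le\log(1+2^{-s})+sq. \tag{9}
$$

**Reducing the width.** Let $M\ge2^{400}$ and $M'=\lceil M^{199/200}\rceil\le M^{399/400}$. It suffices to prove $D_M\le CD_{M'}$. Indeed, at most 300 such steps reduce $L^2$ to at most $\max(L,2^{400})$, and $D_{2^{400}}\le CV\le CD_L$.

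Take the tree of (T1) for width $M$, with weight $B$ and $t\le B$ coordinates. Let $h$ be uniform on it. Independently draw indices $I_1,I_2,\ldots$ from the distribution $\mu_i=(\log a_i)/B$. Put

$$
O_j=(I_s,h_{I_s})_{s\le j},\qquad\phi_j=H(h_{I_{j+1}}\mid I_{j+1},O_j),\qquad k=\Big\lfloor\frac{B}{20\log M}\Big\rfloor.
$$

The conditional entropies $\phi_j$ are nonincreasing in $j$.

*Case 1: $\phi_k\ge(\log M)/100$.* By the chain rule, some $k+1$ indices carry at least $M^{(k+1)/100}$ labelings from the tree. At each distinct index, keep a uniformly random subset of $M'$ shortlisted classes, or all of them if there are fewer. Each labeling survives with probability at least $M^{-(k+1)/200}$, so some choice retains at least $M^{(k+1)/200}$ labelings. Padding by repetition gives

$$
D_{M'}\ge\lfloor(k+1)(\log M)/200\rfloor\ge\lfloor B/4000\rfloor.
$$

*Case 2: $\phi_k<(\log M)/100$.* Given $O_k$, shortlist at each index the labels of conditional probability at least $1/M'$. Let $U$ be the set of indices where $h$ is off this shortlist. By Markov's inequality, $\mathbb E\mu(U)\le\phi_k/\log M'\le1/99$.

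Since $|U|\le B\mu(U)$, inequality (9) with $s=5$ gives $H(U)\le0.045t+5\,\mathbb E|U|\le0.1B$. Given $U$ and $O_k$, fact (T2) bounds the number of values of $h$ outside $U$. Given these values, at most $\prod_{i\in U}a_i=2^{B\mu(U)}$ members of the tree remain. Therefore

$$
B=H(h)\le k\log M+0.1B+(2D_{M'}+2+0.72B)+B/99\le0.9B+2D_{M'}+2.
$$

In both cases $B\le CD_{M'}$, because $D_{M'}\ge1$. Since $B\ge0.14D_M$, the proof is complete. ∎

## D Proof of Lemma 4

If $m'>0$, then $L<1/\varepsilon$, so (3) gives $m\ge C_0/\varepsilon$. The number of ordinary examples requested for the pool is binomial with mean $2m'$, and at least $4m'$ are available. By Chebyshev's inequality, they run out with probability at most $1/(2m')\le\varepsilon$. If $n'>0$, then $L\ge2$ and $n\ge C_0/\varepsilon^2$, and the same argument applies. At a cost of $2\varepsilon$, we may thus assume unlimited supplies.

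Consider the pool without the test pattern inserted, and write $y_i$ for its true labels. Define

$$
A(h,k)=\frac2N\sum_{i\in I_{\rm u}}\bar g_h^k(i,y_i).
$$

Inserting a test example at index $i$ has the same law as conditioning on $i\in I_{\rm u}$, an event of probability $1/2$. Hence $1-\mathbb ER(\widehat f)=\mathbb EA(\widehat h,\widehat k)$.

Condition on the shortlists and on all $(x_i,y_i)$. The objects from Lemma 2 are then fixed, and the remaining randomness is independent across indices. Put

$$
X(\Delta)=-\frac{K-1}{n'}\sum_{i\in I_{\rm c}}\Delta(i,\bar y_i)-\frac2N\sum_{i\in I_{\rm u}}\Delta(i,y_i),
$$

$$
Y_j(g^j,g^{j-1})=\frac1{m'}\sum_{i\in I_{\rm o}}\big(\delta_i^j-t_j|\delta_i^j|\big)-\frac2N\sum_{i\in I_{\rm u}}\delta_i^j.
$$

Then

$$
\widehat A(h,k)-A(h,k)=\frac{1-2|I_{\rm u}|/N}{K}+X(\bar g_h^{j_0}-u)+\sum_{j=j_0+1}^k\mathbb E_gY_j. \tag{10}
$$

The first term has mean zero. We bound the others using $e^z\le1+z+z^2$ for $|z|\le1$. Note also that $\sum_{j\le J}t_j\le3.5\sqrt\varepsilon\le1/2$.

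**The complementary term.** This term vanishes if $j_0=0$. Otherwise, let $\kappa=K/n'$, and let $\Delta$ be a difference of soft labelings. Its rows sum to zero, so the $i$-th summand of $X(\Delta)$ has mean zero. That summand has absolute value at most $\kappa$ and second moment at most

$$
\Big(\frac{K-1}{n'N}+\frac2{N^2}\Big)\sum_y\Delta(i,y)^2\le\frac\kappa N\sum_y\Delta(i,y)^2.
$$

Thus Lemma 2(c) applies. Here $L\ge2$, and $\Lambda_{j_0}$ has width at most $6^{4\log L+7}L\le L^{32}$. By Lemma 3, $D\le CD_L$; this is immediate if $L=\infty$. Hence $\kappa D\le C\varepsilon^2$. Since $r\le1/\varepsilon$, we obtain

$$
\mathbb E\max_hX(\bar g_h^{j_0}-u)\le C\varepsilon.
$$

**The ordinary terms.** These occur only if $j_0<J$, in which case $L\le2^{j_0/4}$. The $i$-th summand of $Y_j$ has mean $-t_j|\delta_i^j|/N$, absolute value at most $2/m'$, and second moment at most $5|\delta_i^j|/(m'N)$. Thus $\mathbb Ee^{s_jY_j}\le1$ for $s_j=t_jm'/5$.

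Let $w^j$ denote the weights from Lemma 2 at scale $j$. Jensen's inequality gives

$$
\exp\Big(s_j\max_h(\mathbb E_gY_j)_+\Big)\le1+\sum_{g,g'}w^j(g)\,w^{j-1}(g')\,e^{s_jY_j(g,g')}.
$$

For $j\ge j_0$, Lemmas 2(a) and 3 bound the logarithm of the total mass of $w^j$ by $CV(j+1)2^{j/5}$. Therefore, by (3),

$$
\sum_{j>j_0}\mathbb E\max_h(\mathbb E_gY_j)_+\le\frac{CV}{\varepsilon m'}\sum_{j>j_0}(j+1)2^{-3j/10}\le\frac{CV2^{-j_0/4}}{\varepsilon m'}\le\frac{CV}{L\varepsilon m}\le C\varepsilon.
$$

Together with (10), these bounds show that $\mathbb EA(\widehat h,\widehat k)\ge\mathbb E\widehat A(\widehat h,\widehat k)-C\varepsilon$.

**A candidate with a high score.** Fix $h\in\mathcal H$, and let $a$ be its accuracy on the whole pool. Put

$$
G_j=\frac1N\sum_i\bar g_h^j(i,y_i)-a,\qquad\lambda_j=\frac1N\sum_{i:\,h(x_i)=y_i}\big(1-\bar g_h^j(i,y_i)\big).
$$

Then $G_j\ge-\lambda_j$, and

$$
\frac1N\sum_i\mathbb E_g\big|g^j(i,y_i)-\mathbf 1[h(x_i)=y_i]\big|=G_j+2\lambda_j.
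$$

Let $k$ maximize $G_j$ over $j_0\le j\le J$. This choice is fixed under our conditioning. By the triangle inequality, $N^{-1}\sum_i\mathbb E_g|\delta_i^j|\le2(G_k+\lambda_j+\lambda_{j-1})$ for every $j>j_0$. So the conditional mean of $\widehat A(h,k)$ is at least

$$
a+G_k-2\sum_{j=j_0+1}^Jt_j(G_k+\lambda_j+\lambda_{j-1})\ \ge\ a-\lambda_J-2\sum_{j=j_0+1}^Jt_j(\lambda_j+\lambda_{j-1}).
$$

The last step uses $G_k\ge-\lambda_J$ and $2\sum_jt_j\le1$.

Finally, remove the conditioning. Lemmas 1 and 2(b) give $\mathbb E\lambda_j\le5\cdot2^{-j}$. Also $\mathbb Ea=1-R(h)$ and $\sum_jt_j2^{-j}\le C\varepsilon$. Hence $\mathbb E\widehat A(\widehat h,\widehat k)\ge1-R(h)-C\varepsilon$. Since $h$ was arbitrary, the lemma follows. ∎

## E Proof of Lemma 5

**A form of Fano's inequality.** Let $h,f$ be random vectors. Suppose that $\Pr(h_i=y\mid h_{<i})\le1/a_i\le1/2$ for all $y$ and all $i$ in a set $U$. Then

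$$
I(h;f)\ge\sum_{i\in U}\Big(\frac23-3\Pr(f_i\ne h_i)\Big)\log a_i. \tag{11}
$$

To see this, condition on $h_{<i}$, and let $q$ be the probability that $f_i\ne h_i$. An independent copy of $f_i$ equals $h_i$ with probability at most $1/a_i$. By data processing, the conditional information between $h_i$ and $f$ is at least $(1-q)\log a_i-H_2(q)$. By (9), $H_2(q)\le(1/3+2q)\log a_i$. Averaging and applying the chain rule gives (11).

**Choosing the width.** Let $L$ be the least value with $d_L/m+\sqrt{(V/L)/m}\le\Psi/2$. The third term in (1) is then at least $\Psi/2>0$. Hence $L\ge2$ and $n\le4KD_L/\Psi^2$. Replace $L$ by $\min(L,K)$, which leaves $D_L$ unchanged. Since $L-1$ fails the defining inequality, at least one of the following holds:

$$
\text{(i) }\ m(L-1)\le16V/\Psi^2,\qquad\qquad\text{(ii) }\ m<4d_{L-1}/\Psi.
$$

Let $B\ge0.14D_L$ be the weight of the tree in (T1), and put $\gamma=\Psi/100$.

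**The distributions.** We use two constructions.

- *Tree.* Let $h$ be uniform on the tree, and let $\mu_i=(\log a_i)/B$. Let $q_i$ be uniform on the shortlist at $x_i$, padded to exactly $L$ classes.
- *DS witness.* Let $h$ be uniform on a set of labelings witnessing $d_{L-1}$. Let $\mu$ be uniform on its patterns, and let $q_i$ be uniform on $[K]$.

In both, define

$$
p_h(x_i,y)=\mu_i\big((1-\gamma)q_i(y)+\gamma\mathbf 1[y=h_i]\big).
$$

The estimation error of $f$ is at least $\gamma\,\mu\{i:f(x_i)\ne h_i\}$. It therefore suffices to show that $P:=\mathbb E\,\mu\{i:\widehat f(x_i)\ne h_i\}\ge1/6$.

Compare one complementary example with its law at $\gamma=0$. Since $q_i(y)\le1/2$, the $\chi^2$ divergence is

$$
\sum_i\mu_i\sum_y\frac{\gamma^2(\mathbf 1[y=h_i]-q_i(y))^2}{(K-1)(1-q_i(y))}\le\frac{2\gamma^2}{K-1}.
$$

Thus, under any prior on $h$, the complementary sample carries at most

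$$
\frac{2n\gamma^2\log e}{K-1}\le\frac B{50}\quad\text{bits about }h. \tag{12}
$$

We may generate each ordinary label by revealing $h_i$ with probability $\gamma$ and otherwise drawing from $q_i$. Let $\Omega$ collect the ordinary patterns, these coins and draws, and the learner's randomness. Let $T$ be the set of revealed coordinates. Then $\Omega$ is independent of $h$ and determines $T$, and $\mathbb E|T|\le\gamma m$. The ordinary sample is a function of $(\Omega,h_T)$.

*Case (i).* Use the tree. One ordinary example has $\chi^2$ divergence $\gamma^2(L-1)$ from its law at $\gamma=0$. So the ordinary sample carries at most $m\gamma^2(L-1)\log e\le B/50$ bits. The samples are independent given $h$, so their total information is at most $B/25$. By (11), $B(2/3-3P)\le B/25$, and hence $P\ge1/6$.

*Case (ii), with $B\ge d_{L-1}\log L$.* Use the tree again. The ordinary sample carries at most $\mathbb E|T|\log L\le B/25$ bits. By (11) and (12), $2/3-3P\le3/50$, and hence $P\ge1/6$.

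*Case (ii), with $B<d_{L-1}\log L$.* Use the DS witness. Given all other coordinates, $h_i$ is uniform on at least $L$ values. Conditionally on $(\Omega,h_T)$, we can therefore apply (11) to the coordinates outside $T$, with $a_i=L$. Under this conditioning, $\widehat f$ depends only on the complementary sample. Averaging and using (12), we get

$$
\Big(\tfrac23\big(d_{L-1}-\mathbb E|T|\big)-3d_{L-1}P\Big)\log L\le\frac{d_{L-1}\log L}{50}.
$$

Since $\mathbb E|T|\le d_{L-1}/25$, we again have $P\ge1/6$. ∎

## F Proof of Corollary 7

**Upper bounds on the dimensions.** We use the compression argument of [13]. On finitely many patterns, ties can be removed by perturbing the biases. Each labeling is then realized with all margins at least one, and it has a unique such parameter vector of minimum norm. By the optimality conditions and Carathéodory's theorem, this vector remains the minimizer when only the constraints of some $K(d+1)$ or fewer patterns are kept.

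Suppose that a set of labelings witnesses $d_1>K(d+1)$. Choose the member whose minimizer has the largest norm. Take a neighbor that differs from it only at a pattern whose constraints were not kept. The neighbor's minimizer satisfies the kept constraints and has no larger norm. By uniqueness the two minimizers coincide, which is a contradiction.

Hence $V$ and all $d_L$ are at most $d_1\le CW$. By Lemma 3, $D_L\le CW\log L$.

**Lower bounds on the dimensions.** In each of $\lfloor d/2\rfloor$ orthogonal coordinate planes, take at most $K$ distinct rational unit vectors. Every assignment of classes that is injective within each plane is a labeling. To realize it, set the biases to zero, and let the component of $w_k$ in each plane be the point labeled $k$, or zero if there is none.

Taking $\lfloor K/2\rfloor$ points per plane gives $d_L\ge cW$ for $L\le K/2$.

For $2\le L\le K$, form $\lfloor K/L\rfloor$ disjoint groups of $L$ classes. In each plane, use each group as the shortlist of $\lfloor L/2\rfloor$ points. This gives $t\ge cW$ points with at least $(L/2+1)^t$ labelings. Padding by repetition yields $D_L\ge cW\log L$.

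**Evaluating (1).** After truncation at one, $L=1$ contributes the order $\sqrt{W/m}$. The values $L>K/2$ together contribute the order $\sqrt{KW\log K/n}$.

Put $z=n/(Km)$. For $2\le L\le K/2$, the expression in (1) has the order

$$
\frac Wm+\sqrt{\frac{KW}{n}\Big(\frac zL+\log L\Big)},
$$

and this is an upper bound for every finite $L\ge2$. We have $\log(2+z)\le\log L+2z/L$. The choice $L=\lceil2+z\rceil$ matches this up to a constant, which proves the corollary. ∎

## G Proof of Theorem 8

Give each pattern probability $1/2$. At $x_1$, let classes 1 and 2 have probabilities $1/2+\varepsilon$ and $1/2-\varepsilon$. At $x_2$, let class $k$ have probability $(1-\varepsilon)/K+\varepsilon\mathbf 1[k=1]$. Predicting any class other than 1 at either pattern costs at least $\varepsilon/2$.

Let $P_{ik}$ be the fraction of ordinary examples equal to $(x_i,k)$. Let $Q_{ik}$ be $K-1$ times the corresponding fraction of complementary examples. At $x_i$, a minimizer of (2) maximizes $\alpha P_{ik}-(1-\alpha)Q_{ik}$ over $k$.

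**The ordinary sample.** The variable $m(P_{12}-P_{11})$ is a sum of $m$ independent variables in $\{-1,0,1\}$, each with mean $-\varepsilon$ and variance $1/2-\varepsilon^2$. Since $\varepsilon\sqrt m\le\sqrt c$, there is a universal $c_1>0$ such that, whenever $c\le1/100$,

$$
\Pr(P_{12}-P_{11}>4\varepsilon)\ge c_1.
$$

For large $m$, this follows from the Berry–Esseen theorem. For bounded $m$, all summands equal one with probability at least $8^{-m}$.

Put $a=2/c_1$. Since $\mathbb EP_{21}\le\varepsilon$, Markov's inequality shows that, with probability at least $c_1/2$,

$$
P_{12}-P_{11}>4\varepsilon\quad\text{and}\quad P_{21}\le a\varepsilon. \tag{13}
$$

**The complementary sample.** Since $n\ge K/\varepsilon^2$, we have $\mathbb E(Q_{11}-Q_{12})^2\le2\varepsilon^2$ and $\operatorname{Var}Q_{21}\le\varepsilon^2$. Thus, with probability at least $13/16$,

$$
|Q_{11}-Q_{12}|\le4\varepsilon\quad\text{and}\quad Q_{21}\ge\mathbb EQ_{21}-4\varepsilon.
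$$

For $k\ge2$, we have $\mathbb EQ_{2k}=\mathbb EQ_{21}+\varepsilon/2\ge1/4$. The underlying count is $\mathrm{Bin}(n,q)$ with $1/(4K)\le q\le1/K$. The reverse Chernoff bound [24] states that

$$
\Pr\big(\mathrm{Bin}(n,q)\le(1-\delta)nq\big)\ge e^{-9\delta^2nq}\qquad\text{if }0<\delta,q\le\tfrac12\text{ and }\delta^2nq\ge3.
$$

Take $\delta=4(a+5)\varepsilon$. For small $c$, the conditions hold and the right-hand side is at least $K^{-1/2}$.

For multinomial counts, the probability that all exceed given thresholds is at most the product of the individual probabilities [25]. Hence some $k\ge2$ has $Q_{2k}\le\mathbb EQ_{2k}-(a+5)\varepsilon$, except with probability $(1-K^{-1/2})^{K-1}\le1/4$. Altogether, with probability at least $1/2$,

$$
|Q_{11}-Q_{12}|\le4\varepsilon\quad\text{and}\quad Q_{21}-\min_kQ_{2k}>a\varepsilon. \tag{14}
$$

The two samples are independent, so (13) and (14) hold together with probability at least $c_1/4$. On this event, every $\alpha\ge1/2$ prefers class 2 to class 1 at $x_1$, and every $\alpha\le1/2$ prefers some other class to class 1 at $x_2$. The expected estimation error is therefore at least $c_1\varepsilon/8$, however $\alpha$ is chosen. Taking $c\le c_1/8$ completes the proof. ∎
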